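# The Price of Noisy Inspection: Optimal Bayes Regret in Gaussian Bandits, up to Constants, for Every Independent Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandora's rule solves costly search when one inspection reveals an arm's value. A bandit pull returns only a noisy sample. We show that the reservation-value picture survives once inspection is priced correctly. For Gaussian rewards of known variance and independent integrable priors, we give a formula that equals the Bayes-optimal regret up to universal constant factors, for every number of arms $K$ and every horizon $T$. The formula uses prior integrals, scalar minimizations and a convex envelope, and requires no dynamic programming. For unit noise and uniform priors it determines the optimal order for all $K$, from $\log^2T$ with two arms to $\sqrt{T\log T\log\log T}$ with infinitely many. For unit noise, standard normal priors and $2\le K\le T/\log T$, the order is $K\log T/\sqrt{\log K}+\sqrt{\log K}\,\log^2T$.

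## 1 Introduction

How much regret must a Bayesian agent incur? The classical answers describe two extremes. With a fixed number of arms and a smooth prior, the optimum grows like $\log^2T$ [Lai, 1987]. With infinitely many Bernoulli arms and a uniform prior, it grows like $\sqrt T$ [Berry et al., 1997]. In the first case the agent resolves every arm. In the second it stops searching once an arm is good enough. A general problem mixes the two, and its priors may be unequal, discrete or heavy-tailed.

Osband [2026] proposes to treat the unresolved regime through prices. Delight-gated exploration (DE) admits an arm for exploration when its expected improvement, multiplied by a surprisal, clears a threshold. If inspection reveals the arm's value, this is Weitzman's reservation condition, and a price of order $1/T$ gives the optimal rate for polynomial prior tails. The equivalence is established only for revealed values. It leaves open what inspection costs under noise, and whether an explicit price still accounts for optimal regret.

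We answer both questions for independent Gaussian arms. The price has one term for each scale at which the arm could disappoint. Each term balances the pulls needed to dismiss that scale against the risk of dismissing a good arm. After this price is subtracted from expected improvement, the bandit can be evaluated as if values were revealed.

There are three contributions. First, we define the price and prove that it characterizes Bayes-optimal regret within universal constants, for all independent integrable priors (Section 2). Second, we derive rates that are tight in every logarithm: for each reservoir bounded above, for uniform priors, and for normal priors with $K\le T/\log T$ (Section 3). Third, we prove the comparison that makes this possible. Constant factors lost in single-arm testing can be kept from compounding with the number of arms (Section 4).

## 2 The Price

### 2.1 Definition

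Arm $a\in\{1,\dots,K\}$ has mean $\theta_a$. The means are independent and integrable, with known priors. A pull returns an independent $\mathcal N(\theta_a,\sigma_a^2)$ reward, where $\sigma_a>0$ is known. The Bayes-optimal regret is
$$R^*(T)=\inf_{\text{policies}}\mathbb E\sum_{t=1}^T\big(\max_a\theta_a-\theta_{A_t}\big).$$
The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

Fix one arm and drop its index. Its expected improvement over a baseline $z$ is $\mathrm{EI}(z)=\mathbb E(\theta-z)^+$. Choose a *target* $u\ge z$, and divide the values below $u$ into shells. Shell $k\in\mathbb Z$ carries the shortfall
$$w_k=\mathbb E\big[(z-\theta)^+;\ 2^k\le (u-\theta)/\sigma<2^{k+1}\big].$$
A shell can be left untested, or tested with about $n$ pulls:
$$c_k(z,u)=\min\Big\{Tw_k,\ \inf_{n\ge\max(1,4^{-k})}\Big(nw_k+T\,\mathbb E\big[(\theta-z)\,e^{-n((\theta-u)/\sigma+2^k)^2};\ \theta\ge u\big]\Big)\Big\}.$$
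The *price* of the arm adds the upside forgone below the target. It also allows the arm to be ignored:
$$c(z)=\min\Big\{T\,\mathrm{EI}(z),\ \inf_{u\ge z}\Big(T\,\mathbb E[(\theta-z)^+;\theta<u]+\sum_kc_k(z,u)\Big)\Big\}.\tag{1}$$
The *net improvement* is $\mathrm{NI}(z)=\mathrm{EI}(z)-c(z)/T$.

Taking $u=z$ and testing nothing shows that $(\mathbb E\theta-z)^+\le\mathrm{NI}(z)\le\mathrm{EI}(z)$. The greatest convex minorant of $\mathrm{NI}$ obeys the same bounds. It therefore equals $\mathbb E(\xi-z)^+$ for a random variable $\xi$ with mean $\mathbb E\theta$. We call $\xi$ the *net value* of the arm.

**Theorem 1 (Optimal Bayes regret).** *For Gaussian rewards of known variances, independent integrable priors and all $K,T\ge1$, let $\xi_1,\dots,\xi_K$ be independent net values. Then*
$$R^*(T)\ \asymp\ \mathcal P(T):=T\Big(\mathbb E\max_a\theta_a-\mathbb E\max_a\xi_a\Big).$$
*The constants do not depend on $K$, $T$, the priors or the noise levels.*

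### 2.2 A Reservation-Value View

In Pandora's problem, a box with inspection cost $c_0$ has net improvement $(\mathrm{EI}-c_0)^+$. Its net value is $\theta$ capped at the reservation value. The optimal payoff is the expected maximum of these capped values [Weitzman, 1979; Kleinberg et al., 2016]. Theorem 1 has the same form, with $c(z)/T$ in place of $c_0$.

A surprisal also appears. Suppose $k\le0$ and the upside $G=T\,\mathbb E[\theta-z;\theta\ge u]$ lies within $2^k\sigma$ of the target. One unit of evidence against shell $k$ costs $v_k=4^{-k}w_k$. The infimum in $c_k$ then has order $v_k\log(e+G/v_k)$. Near the reservation value, $G$ is comparable to the total testing cost. Each scale then pays its own cost times the surprisal of its share of that total.

### 2.3 Bernoulli Bandits

Let $\Phi$ be the standard normal distribution function.

**Corollary 2.** *Suppose rewards are Bernoulli with independent means $\mu_a\in[\eta,1-\eta]$, where $\eta>0$. Then $R^*(T)\asymp\mathcal P(T)$, with $\mathcal P$ computed from $\theta_a=\Phi^{-1}(\mu_a)$ and $\sigma_a=1$. The constants depend only on $\eta$.*

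## 3 Rates

In this section the priors are identical and the noise is standard Gaussian. Appendix D gives the proofs.

### 3.1 Reservoirs

Suppose the prior has a finite upper endpoint $\bar\theta$, and let $R_\infty(T)=\lim_{K\to\infty}R^*(T)$. Put $\Delta=\bar\theta-\theta$, $p(y)=\Pr(\Delta\le y)$ and $p_k=\Pr(2^k\le\Delta<2^{k+1})$. For $y\in2^{\mathbb Z}$, define
$$H(y)=\inf\Big\{\sum_{k:2^k\ge y}p_k2^k\min(T,\,1+\ell_k4^{-k})\ :\ \ell_k\in[1,\infty],\ \sum_ke^{-\ell_k}\le1\Big\}.$$
The constraint is Kraft's inequality, so the $\ell_k$ are code lengths for the scales.

**Theorem 3 (Every reservoir).** *For every integrable prior that is bounded above,*
$$R_\infty(T)\asymp\inf_{y\in2^{\mathbb Z}}\Big\{Ty+\frac{H(y)}{p(y)}\Big\}.$$
*Suppose also that the prior is supported on $[0,1]$ and that $c_-y^\alpha\le p(y)\le c_+y^\alpha$ for small $y$, with $c_\pm>0$. Then, for large $T$ and with prior-dependent constants,*
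$$R_\infty(T)\asymp\begin{cases}\sqrt T,&0<\alpha<1,\\ \sqrt{T\log T\log\log T},&\alpha=1,\\ T^{\alpha/(\alpha+1)},&\alpha>1.\end{cases}$$

The revealed-value rate $T^{\alpha/(\alpha+1)}$ of Osband [2026] thus survives Gaussian noise exactly when $\alpha>1$. So does the $1/T$ calibration of the price. At the noisy reservation value $\operatorname{ess\,sup}\xi$, expected improvement has order $T^{-(1+\alpha)/2}$, $(\log T\log\log T)/T$ and $1/T$ in the three cases.

### 3.2 Finitely Many Arms

**Theorem 4.** *Let $K\ge2$ and $T\ge16$.*

*(a) For $\mathrm{Uniform}(0,1)$ priors, put $K_T=\sqrt{T/(\log T\log\log T)}$ and $\bar K=\min(K,K_T)$. Then*
$$R^*(T)\asymp\bar K\,\log T\,\log(T/\bar K^2).$$

*(b) For $\mathcal N(0,1)$ priors and $K\le T/\log T$,*
$$R^*(T)\asymp\frac{K\log T}{\sqrt{\log K}}+\sqrt{\log K}\,\log^2T.$$

## 4 Why It Works: Structural Analysis

Statements about one arm are invariant under translation and scaling, so we take $\sigma=1$ in them. Appendices A and B prove the lemmas. Appendix C assembles Theorem 1.

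### 4.1 Arms Decouple

Discount by $\gamma=1-1/T$. Let $g_a(n)$ be the Gittins index of arm $a$ after $n$ observations, in units of reward per round. Let $\tau_a(z)=\inf\{n\ge0:g_a(n)\le z\}$.

We use the index theorem in the following form [Whittle, 1980; Weber, 1992; Lattimore and Szepesvári, 2020, Ch. 35]. The optimal discounted reward equals the expected discounted sum of the running minima of all arms' indices, merged in decreasing order. Against a single known alternative $z$, it is optimal to leave arm $a$ at time $\tau_a(z)$.

Take independent $G_a\ge1$ with $\Pr(G_a>n)=\gamma^n$, and put $\zeta_a^T=\min_{n<G_a}g_a(n)$. The merged sequence exceeds $z$ for $\sum_a\tau_a(z)$ rounds, and $\mathbb E\gamma^{\sum_a\tau_a(z)}=\Pr(\max_a\zeta^T_a\le z)$. So the optimal discounted regret is $T\rho(T)$, where
$$\rho(T)=\mathbb E\max_a\theta_a-\mathbb E\max_a\zeta_a^T.$$
The case of one arm and a known alternative gives
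$$\sup_\tau\mathbb E[(\theta-z)(1-\gamma^\tau)]=\mathbb E[\theta-z;\zeta^T>z]=\mathbb E(\zeta^T-z)^+.\tag{2}$$
This holds for all $z$, so $\mathbb E[\theta\mid\zeta^T]=\zeta^T$.

Discounting changes regret only by constants:
$$R^*(T)/e\le T\rho(T)\le2R^*(T).\tag{3}$$
The left side holds because each round's regret is nonnegative and $\gamma^{T-1}\ge1/e$. For the right side, restart a horizon-$T$ policy every $T$ rounds and use $\gamma^T\le1/e$.

These facts are classical or elementary. They leave the law of $\zeta^T$ hidden in a family of optimal stopping problems. The next three lemmas replace it by the law of $\xi$.

### 4.2 The Price Is Enough

**Lemma 5.** *For every $z$, $\ \mathrm{NI}(z)\le\mathbb E(\zeta^{17T}-z)^+$.*

### 4.3 Errors Add Across Scales

A *test* is a randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ for one arm's observations, with law stochastically nondecreasing in $\theta$. Its usage is $U_\tau(\theta)=\mathbb E_\theta\min(\tau,T)/T$. Its rejection probability is $B_\tau(\theta)=\Pr_\theta(\tau<\infty)$.

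**Lemma 6.** *For every test and every $z$,*
$$c(z)/T\le\mathbb E\big[(\theta-z)^+\min(1,8B_\tau(\theta))\big]+\mathbb E\big[(z-\theta)^+\min(1,128U_\tau(\theta))\big].$$

The sum over shells in (1) is a union bound. It is nearly tight because different shells must be rejected at different times.

### 4.4 Constants Survive Many Arms

Knowing the price up to a constant factor is not sufficient. If $c(z)$ were halved, every arm would keep half of its upside, and the formula would assign zero regret to every reservoir bounded above. We avoid this instability by fixing the probability that an arm is selected and letting the baseline vary.

Write $\theta=Q(\omega)$, with $\omega$ uniform on $(0,1)$ and $Q$ nonincreasing. Let $M(q)=\int_0^qQ$, and define $\widetilde M$ in the same way from $\xi$. Then $M(q)=\inf_z\{\mathrm{EI}(z)+qz\}$. A function and its convex minorant have the same affine minorants, so $\widetilde M(q)=\inf_z\{\mathrm{NI}(z)+qz\}$. Hence
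$$M(q)-\widetilde M(q)=\sup_z\{c(z)/T-d(z,q)\},\tag{4}$$
where
$$d(z,q)=\mathrm{EI}(z)+qz-M(q)=\mathbb E[(\theta-z)^+;\omega>q]+\mathbb E[(z-\theta)^+;\omega\le q].$$

For $x:\mathbb R\to[0,1]$, define the *defect*
$$\varepsilon(x)=M(\mathbb Ex(\theta))-\mathbb E[\theta x(\theta)]\ge0.$$
This is the reward that $x$ loses against a perfectly informed rule that accepts equally often.

Fix an integer $0\le t\le10^{-5}T$. Call a test *short* if it takes values in $\{0,\dots,t,\infty\}$ and its acceptance probability $x(\theta)=\Pr_\theta(\tau=\infty)$ satisfies $\mathbb E_\theta[\tau;\tau<\infty]\le2t\,x(\theta)$.

**Lemma 7.** *Let $x$ be the acceptance probability of a short test. Put $x'=1-(1-x)^2$ and $q'=\mathbb Ex'(\theta)$. For a universal constant $C$,*
$$M(q')-\widetilde M(q')\le C\big(\varepsilon(x)+\varepsilon(x')\big).$$

Defects add across arms, and their total is bounded by regret. This is why Theorem 1 has no dependence on $K$ in its constants.

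## 5 Limitations and Open Problems

The constant in the lower bound is very large, so Theorem 1 determines orders and is not a numerical approximation. The upper bound is attained by a discounted Gittins policy that knows the priors and the horizon. We prove no regret bound for the DE sampling rule itself.

Corollary 2 excludes Bernoulli priors that reach $0$ or $1$, including $\mathrm{Beta}(1,1)$. Noise vanishes at those endpoints, and the rates can differ. Independence is used throughout, so correlated arms and MDPs are not covered.

## 6 Related Work

Whittle [1980] expresses the discounted optimum through single-arm stopping problems, and Section 4.1 is his formula. Chang and Lai [1987] and Lattimore [2016] estimate Gittins indices, asymptotically or for normal priors. Theorem 1 estimates the regret itself and allows arbitrary integrable priors.

Lai [1987] gives the leading asymptotic term for fixed $K$ and smooth priors; see also Kaufmann [2018]. Atsidakou et al. [2023] give finite-time logarithmic upper bounds. For infinitely many arms, Bonald and Proutière [2013] and Chan and Hu [2018] obtain sharp constants when the best arms are nearly noiseless. When noise persists, the upper and lower bounds of Wang et al. [2008] and Bayati et al. [2020] for uniform-type priors differ by logarithmic factors. Theorems 3 and 4 determine those factors for Gaussian rewards. Russo and Van Roy [2022] bound satisficing regret from above by rate–distortion methods.

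Two proof ideas have earlier sources. Adding errors over nearly disjoint time windows is the mechanism behind iterated-logarithm and gap-entropy lower bounds for testing and best-arm identification [Farrell, 1964; Chen et al., 2017]. Integrated quantiles and convex envelopes are standard in auction theory [Myerson, 1981; Bulow and Roberts, 1989]. The question of pricing a noisy inspection comes from Osband [2026].

## 7 Conclusion

For independent Gaussian arms, one explicit price governs both resolved and unresolved problems. Subtracting it from expected improvement and evaluating the result as revealed-value search gives the Bayes-optimal regret up to universal constants. The price depends on how the prior spreads its downside across scales, and that dependence can change the rate.

## Appendix A: Single-Arm Technical Lemmas

Suppose an event $E$ depends only on the first $\lfloor s\rfloor$ observations and on independent randomization. Pinsker's inequality and Cauchy–Schwarz give
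$$|\Pr\nolimits_\theta(E)-\Pr\nolimits_{\theta'}(E)|\le\tfrac12\sqrt s\,|\theta-\theta'|,\qquad \Pr\nolimits_\theta(E)^2\le e^{s(\theta-\theta')^2}\Pr\nolimits_{\theta'}(E).\tag{5}$$

**Proof of Lemma 5.** The right side is nonnegative, which covers the option of ignoring the arm. Fix a target $u$, a set of tested shells and admissible values $n_k$ for them. Let $\tau$ be the first time $s$ such that, for some tested $k$, we have $s\ge8n_k$ and the sample mean is at most $u-2^{k-1}$.

By Ville's inequality, the sample mean falls at least $g>0$ below $\theta$ at some time $s\ge N$ with probability at most $e^{-Ng^2/2}$. For $\theta\ge u$ we have $\theta-u+2^{k-1}\ge(\theta-u+2^k)/2$. Therefore
$$\Pr\nolimits_\theta(\tau<\infty)\le\sum_{k\text{ tested}}e^{-n_k(\theta-u+2^k)^2}.$$
For $\theta$ in a tested shell $k$,
$$\mathbb E_\theta\tau\le\lceil8n_k\rceil+\sum_{s\ge1}e^{-s4^k/8}\le17n_k.$$
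With $\gamma=1-1/(17T)$ we have $\mathbf 1\{\tau=\infty\}\le1-\gamma^\tau\le\min(1,\tau/(17T))$. Substitute these bounds into (2), and discard the nonnegative contribution of $z\le\theta<u$. Optimizing over all choices gives the claim. ∎

**Proof of Lemma 6.** Let $b(\theta)=\Pr_\theta(\tau<T)\le B_\tau(\theta)$. This function is continuous and nonincreasing. If $b>1/8$ on $[z,\infty)$, the bound $c(z)\le T\,\mathrm{EI}(z)$ suffices. Otherwise let $u$ be the least point of $[z,\infty)$ with $b(u)\le1/8$. On $[z,u)$ we have $\min(1,8B_\tau)=1$, which pays for the forgone upside.

*Pulls.* Put $\theta_k=u-2^{k+1}$ and $t_k=2TU_\tau(\theta_k)$. Test shell $k$ exactly when $U_\tau(\theta_k)<1/128$, using $n_k=64t_k$. Since $U_\tau$ is nondecreasing, each $\theta$ in any shell is charged at most $T\min(1,128U_\tau(\theta))$ pulls.

*Admissibility.* For a tested shell, $t_k<T$, and Markov's inequality gives $\Pr_{\theta_k}(\tau\le t_k)\ge1/2$. Suppose $s<T$, and either $s<1$ or $s\le4^{-k}/64$. Comparison with $u$ through (5) gives $\Pr_{\theta_k}(\tau\le s)\le1/4$. Hence $t_k\ge1$ and $t_k>4^{-k}/64$, so $n_k$ is admissible. Moreover, the event
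$$E_k=\{4^{-k}/64<\tau\le t_k\}$$
has probability at least $1/4$ under $\theta_k$.

*Errors.* Fix $\theta\ge u$ and put $h_k=\theta-u+2^k$. Since $\theta-\theta_k\le2h_k$, (5) gives $\Pr_\theta(E_k)\ge e^{-4t_kh_k^2}/16$. Also $h_k\ge2^k$. Therefore
$$\sum_{k\text{ tested}}e^{-n_kh_k^2}\le16\,\mathbb E_\theta\sum_{k\text{ tested}}e^{-60\tau4^k}\mathbf 1_{E_k}\le16\,b(\theta)\sum_{j\ge0}e^{-(60/64)4^j}\le8b(\theta).$$
Finally, $8b(\theta)\le\min(1,8B_\tau(\theta))$ for $\theta\ge u$. ∎

## Appendix B: Proof of Lemma 7

If $q'\in\{0,1\}$, the left side vanishes. Otherwise $q=\mathbb Ex(\theta)$ lies in $(0,q']$. Translate so that $Q(q')=0$. Call $\{\omega\le q'\}$ the top and its complement the bottom. Put $\varepsilon=\varepsilon(x)+\varepsilon(x')$. Since $\mathbb Ex'=q'$,
$$m:=\mathbb E[1-x';\text{top}]=\mathbb E[x';\text{bottom}],\qquad \varepsilon(x')=\mathbb E[\theta(1-x');\text{top}]+\mathbb E[|\theta|x';\text{bottom}].$$
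For every $z$, it follows that
$$\mathbb E[(\theta-z)^+(1-x');\text{top}]\le\varepsilon+|z|m,\qquad \mathbb E[(z-\theta)^+x';\text{bottom}]\le\varepsilon+|z|m.\tag{6}$$

Let $\tau'$ run the short test and, if it rejects, run it once more on fresh observations. Then $B_{\tau'}=1-x'$. The finite values of $\tau'$ are at most $2t$, and $\mathbb E_\theta[\tau';\tau'<\infty]\le4tx'(\theta)$. In particular, $U_{\tau'}\le2x'$.

Fix $z$ and write $d=d(z,q')$. By (4), it suffices to prove $c(z)/T\le d+C\varepsilon$. Let $\Gamma\ge4$ be a large universal constant.

**Case 1: $|z|m\le\Gamma\varepsilon$.** Apply Lemma 6 to $\tau'$. For bottom values above $z$ and top values below $z$, bound the minimum by $1$. These terms total $d$. By (6), the remaining terms total at most $264(1+\Gamma)\varepsilon$.

**Preparation for the other cases.** Assume $|z|m>\Gamma\varepsilon$. Define an event $N$ and a number $s$ as follows:

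- If $z<0$, let $N=\{\text{bottom},\ \theta\ge z/2\}$ and $s=x'(0)$.
- If $z>0$, let $N=\{\text{top},\ \theta\le z/2\}$ and $s=1-x'(0)$.

In either expression for $m$, values with $|\theta|>|z|/2$ contribute at most $2\varepsilon/|z|\le m/2$. Monotonicity of $x'$ then gives $s\Pr(N)\ge m/2>0$. So the part of $d$ contributed by $N$ satisfies
$$d_N:=\mathbb E[|\theta-z|;N]\ge\frac{|z|m}{4s}.$$
Consequently,
$$d_N+\varepsilon+|z|m\le6d_N,\qquad \varepsilon/s\le4d_N/\Gamma.\tag{7}$$
In each case we build a test whose savings on $N$ cover its other costs.

**Case 2: $z<0$.** If $\bar Y$ averages four observations, then $2\bar Y-z\sim\mathcal N(2\theta-z,1)$. Run $\tau'$ on these transformed observations, restarting after each rejection. Stop after $\lceil5/s\rceil+1\le7/s$ rejections. This defines a test.

For $\theta\ge z/2$ we have $2\theta-z\ge\max(0,\theta)$, so its rejection probability is at most $e^{-5}(1-x'(\theta))$. For $\theta<z$ we have $2\theta-z<\theta$, so its usage is at most $56x'(\theta)/s$. Lemma 6 and (6) give
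$$c(z)/T\le d-d_N+8e^{-5}(d_N+\varepsilon+|z|m)+128\cdot56\,\varepsilon/s.$$
Since $48e^{-5}<1/2$, (7) bounds this by $d$ when $\Gamma$ is large.

**Case 3: $z>0$.** The defect of the original rule is
$$\varepsilon(x)=\mathbb E[(\theta-Q(q))(1-x);\omega\le q]+\mathbb E[(Q(q)-\theta)x;\omega>q].$$
Here $Q(q)\ge0$, $x'\le2x$, and $\theta\le0$ on the bottom. Hence $Q(q)m\le2\varepsilon(x)<zm$. Thus $z>Q(q)$, which gives
$$\mathbb E[(\theta-z)^+(1-x)]\le\varepsilon.\tag{8}$$

Now run $\tau'$. If it has not stopped by time $2t$, take $16t$ fresh observations. Stop if their sum is at most $8tz+20\sqrt t$, and otherwise continue forever. When $t=0$, this test always stops at once.

For $\theta\le z/2$, its usage is at most $\eta x'(\theta)$, where $\eta=22\cdot10^{-5}+e^{-12.5}$. For $\theta\ge z$ and $t>0$, the last stage rejects with probability at most
$$\Phi(5-2\sqrt t\,\theta)\le e^{12.5-t\theta^2}.$$
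The final bound also holds when $t=0$. By (5), $s=(1-x(0))^2\le e^{t\theta^2}(1-x(\theta))$. So the total rejection probability at $\theta\ge z$ is at most $e^{13}(1-x(\theta))/s$. Lemma 6, (6) and (8) give
$$c(z)/T\le d-d_N+128\eta(d_N+\varepsilon+zm)+8e^{13}\varepsilon/s.$$
Since $768\eta<1/2$, (7) again bounds this by $d$ when $\Gamma$ is large. ∎

## Appendix C: Proofs for Section 2

**Theorem 1, upper bound.** Lemma 5 gives $\mathbb E(\xi_a-z)^+\le\mathbb E(\zeta_a^{17T}-z)^+$ for all $a$ and $z$. Replacing one arm at a time gives $\mathbb E\max_a\xi_a\le\mathbb E\max_a\zeta_a^{17T}$. By (3),
$$R^*(T)\le R^*(17T)\le17eT\rho(17T)\le17e\,\mathcal P(T).$$

**Theorem 1, lower bound.** Both sides vanish for $K=1$, so assume $K\ge2$.

*Scores.* A score system consists of pairs $(\theta_a,S_a)$ that are independent across arms. Its winner $I$ has the largest score, with ties broken by a fixed order of the arms. Its loss is $\rho_S=\mathbb E(\max_a\theta_a-\theta_I)$. Given the other scores $S_{-a}$, arm $a$ wins on an event of the form $\{S_a>y\}$ or $\{S_a\ge y\}$. Put
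$$x_a(\theta)=\Pr(I=a\mid\theta_a=\theta,\,S_{-a}),\qquad q_a=\Pr(I=a\mid S_{-a}).$$

Couple each $\xi_a$ comonotonically with $S_a$, independently across arms. Then $\mathbb E[\xi_a;I=a\mid S_{-a}]=\widetilde M_a(q_a)$, and therefore
$$\sum_a\mathbb E\widetilde M_a(q_a)=\mathbb E\xi_I\le\mathbb E\max_a\xi_a.\tag{9}$$
The same coupling, applied to copies of the $\theta_a$, gives $\sum_a\mathbb EM_a(q_a)\le\mathbb E\max_a\theta_a$. Thus
$$\sum_a\mathbb E\,\varepsilon(x_a)=\sum_a\mathbb EM_a(q_a)-\mathbb E\theta_I\le\rho_S,\tag{10}$$
where each defect uses the prior of its own arm.

*Short scores.* Let $T_0=\lceil10^{-5}T\rceil$ and $t=T_0-1$, and use the indices for $\gamma=1-1/T_0$. Since $\mathbb E[\theta_a\mid\zeta_a^{T_0}]=\zeta_a^{T_0}$, the scores $\zeta_a^{T_0}$ have loss $\rho(T_0)$. Replace them by
$$S_a=\min_{n<J_a}g_a(n),$$
with $J_a$ independent and uniform on $\{1,\dots,T_0\}$.

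Fix a strict or weak threshold, and let $\tau$ be the first time the index fails it. Given $\tau$, the old score passes with probability $1-\gamma^\tau$, and the new score with probability $\min(1,\tau/T_0)$. These satisfy
$$1-\gamma^\tau\le\min(1,\tau/T_0)\le2(1-\gamma^\tau).$$
Condition on all the means. Each score increases stochastically, while its tail probabilities at most double. So each arm's probability of winning at most doubles. With (3), this gives
$$\rho_S\le2\rho(T_0)\le4R^*(T_0)/T_0\lesssim R^*(T)/T.\tag{11}$$

Each $x_a$ is the acceptance probability of a short test: stop at $\tau$ if $\tau<J_a$, and otherwise continue forever. Its finite stopping values contribute at most $T_0x_a\le2tx_a$ in expectation when $t\ge1$, and zero when $t=0$.

For the required monotonicity, the posterior increases stochastically with the sum of the observations. So do the posterior mean and the law of the next sum. Value iteration for the one-armed problem then shows that $g_a(n)$ is nondecreasing in that sum. Hence $\tau$ is stochastically nondecreasing in $\theta_a$.

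*Two copies.* Draw two copies of the score vector, independently given the means. Let $S'$ be their coordinatewise maximum. Its winner $I'$ wins in at least one copy, so $\rho_{S'}\le2\rho_S$.

In $S'$, arm $a$ faces the higher of its two thresholds. Let $\bar x_a$ be the single-copy acceptance probability at that threshold. The acceptance probability in $S'$ is then $x'_a=1-(1-\bar x_a)^2$. Since $\bar x_a$ is one of the two copies of $x_a$, (10) gives
$$\sum_a\mathbb E\,\varepsilon(\bar x_a)\le2\rho_S,\qquad \sum_a\mathbb E\,\varepsilon(x'_a)\le\rho_{S'}\le2\rho_S.$$
Apply (9) to $S'$, and then Lemma 7 to each arm:
$$\mathbb E\max_a\xi_a\ge\sum_a\mathbb EM_a(q'_a)-4C\rho_S\ge\mathbb E\theta_{I'}-4C\rho_S\ge\mathbb E\max_a\theta_a-(2+4C)\rho_S.$$
Together with (11), this proves $\mathcal P(T)\lesssim R^*(T)$. ∎

**Proof of Corollary 2.** Gaps in $\mu$ and in $\theta=\Phi^{-1}(\mu)$ are comparable, so we may measure regret in $\theta$. The indicator that a $\mathcal N(\theta,1)$ observation is positive is $\mathrm{Bernoulli}(\mu)$. The Gaussian lower bound therefore applies.

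For the upper bound, Section 4.1 holds for Bernoulli observations, with the posterior mean of $\theta$ as reward. In Lemma 5 we need only targets with $\Pr(\theta\ge u)>0$ and shells with $w_k>0$. Then $u-2^{k-1}$ lies between two possible values of $\theta$. Compare the sample mean with $\Phi(u-2^{k-1})$ and use Hoeffding's supermartingale. The proof goes through with $8$ and $17$ replaced by constants depending on $\eta$. ∎

## Appendix D: Proofs for Section 3

### D.1 Theorem 3

Translate so that $\bar\theta=0$. Letting $K\to\infty$ in Theorem 1 gives $R_\infty\asymp Ty^*$, where $y^*=-\operatorname{ess\,sup}\xi$. Below, $n_i=\infty$ denotes an untested shell.

*Upper bound.* Fix a dyadic $y$ and feasible lengths $\ell_k$ with cost $H$. For $z\le-2y$, take $u=-y$. If $\theta<z$ lies in shell $i$, then $2^i\ge y$ and $2^i\le\Delta<2^{i+2}$. For these shells put $n_i=1+3\min(\ell_i,\ell_{i+1})4^{-i}$, and test when $n_i<T$.

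The error factors sum to at most $2e^{-2}<1/2$, and $\sum_i\min(T,n_i)w_i\le24H$. Hence $\mathrm{NI}(z)\ge p(y)(-y-z)/2-24H/T$. It follows that, for all $z$,
$$\mathrm{NI}(z)\ge\tfrac12p(y)(-y_1-z)^+,\qquad y_1=2y+\frac{48H}{Tp(y)}.$$
The right side is convex, so $y^*\le y_1$.

*Lower bound.* Take a dyadic $y>y^*$ and put $z=-y$. Then $\mathrm{NI}(z)>0$. So for some $u\in[z,0]$ and some $(n_i)$, the shell costs total less than $T\,\mathbb E[\theta-z;\theta\ge u]\le Typ(y)$. Since $\theta-u\le y$, this forces
$$\sum_{2^i\ge y}e^{-4n_i4^i}\le1,\qquad \sum_i\min(T,n_i)w_i\le Typ(y).$$
For $2^k\ge2y$, put $\ell_k=1+4\min(n_{k-1}4^{k-1},n_k4^k)$. These lengths are feasible, and $1+\ell_k4^{-k}\le6\min(n_{k-1},n_k)$. A value with $2^k\le\Delta<2^{k+1}$ lies in shell $k-1$ or $k$, and has $z-\theta\ge2^{k-1}$. Thus $H(2y)\le12Typ(y)$. The infimum in the theorem is therefore at most $14Ty$, which proves the first claim.

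*Polynomial tails.* We have $p_k\lesssim2^{k\alpha}$. Also, for some fixed $r$, any $r$ consecutive small scales include one with $p_k\gtrsim2^{k\alpha}$. Call such a scale occupied.

- **$\alpha>1$.** The lengths $\ell_k=2+|k|$ give $H(y)\lesssim1$. For small $y$, $H(y)\ge\mathbb E[\Delta;\Delta\ge y]/2\gtrsim1$. Now minimize $Ty+y^{-\alpha}$.
- **$\alpha<1$.** At $y\asymp T^{-1/2}$, the lengths $\ell_k=1+\log_2(2^k/y)$ give $H(y)\lesssim y^{\alpha-1}$. For any $y\le T^{-1/2}$, an occupied scale just above $T^{-1/2}$ gives $H(y)/p(y)\gtrsim\sqrt T$. Larger $y$ have $Ty\ge\sqrt T$.
- **$\alpha=1$.** Equal lengths give $H(y)\lesssim\log(1/y)\log\log(1/y)$. There are $N\asymp\log T$ occupied scales in $[T^{-1/3},T^{-1/4}]$, and at most $\sqrt N$ of them can have $\ell_k<\frac12\log N$. So $H(y)\gtrsim\log T\log\log T$ for $y\le T^{-1/3}$. Larger $y$ cost at least $T^{2/3}$. Balancing the two terms gives the rate. ∎

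### D.2 Theorem 4

For bounded $T$, both sides of each claim are bounded above and below by positive constants. So assume $T$ is large, and write $\Lambda=\log T$. For identical priors, integration by parts and (4) give
$$\mathcal P(T)=K\,\mathbb ED(q),\qquad q\sim\mathrm{Beta}(1,K-1),\qquad D(q)=\sup_z\{c(z)-Td(z,q)\}\ge c(Q(q)).\tag{12}$$

**Lemma 8.** *Suppose the prior has density at least $\nu$ on $[z-r,z+y]$, where $T^{-1/8}\le r\le1$ and $0<y\le1$. For large $T$,*
$$c(z)\gtrsim\nu\min\{Ty^2,\ \Lambda\log(e+Ty^2)\}.$$

*Proof.* If the arm is ignored, or if $u-z\ge\min(y/2,T^{-1/4})$, the forgone upside gives the bound. Otherwise consider the $\asymp\Lambda$ shells with $2T^{-1/4}\le2^k\le r/2$. Each has $w_k\ge\nu4^k/2$. Put $h=\min(y/2,2^k)$ and $\ell=n4^k$. Integrating the error term over $[u,u+h]$ gives
$$c_k\gtrsim\nu\min\Big\{T4^k,\ \inf_{\ell\ge1}\big(\ell+Th^2e^{-4\ell}\big)\Big\}\gtrsim\nu\log(e+Ty^2).$$
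Sum over these shells. ∎

**Part (a).** The price vanishes outside $[0,1]$. For $z=1-y\in[0,1]$, we have $d(z,q)=(y-q)^2/2$. Take $u=z$, so that $w_k\le2\cdot4^k$. Test the shells with $1/T\le4^k\le1$, using $n_k=4^{-k}\log(e+Ty^2)$. This gives $c(z)\lesssim\Lambda\log(e+Ty^2)$.

If $y>2q$, then $c(z)-Td(z,q)$ can be positive only when $Ty^2\lesssim\Lambda^2$. Hence $D(q)\lesssim\Lambda\log(\Lambda+Tq^2)$. Jensen's inequality and $\mathbb Eq^2\le2/K^2$ give the upper bound for $K\le K_T$. For larger $K$, use only $\lfloor K_T\rfloor$ arms, at an extra cost of $O(T/K_T)$.

For the lower bound, $q\in[1/(2K),1/K]$ with probability bounded below. Lemma 8 and (12) give
$$R^*(T)\gtrsim K\min\{T/K^2,\ \Lambda\log(e+T/K^2)\}.$$
This proves the claim for $K\le C_1K_T$, for any fixed $C_1$. For larger $K$, use $R^*(T)\ge R_\infty(T)-T/(K+1)$ and Theorem 3, with $C_1$ sufficiently large.

**Part (b), lower bound.** Let $\phi$ be the normal density and $b=\sqrt{\log K}$. With probability bounded below, $q\in[1/(4K),1/(2K)]$. Then $z=Q(q)\asymp b$ and $\phi(z)\asymp b/K$. Lemma 8 with $r=y=1/(2z)$ gives $c(z)\gtrsim b\Lambda^2/K$.

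It remains to show $c(z)\gtrsim\Lambda/b$. If the arm is ignored or $u\ge z+1/z$, the forgone upside is $\gtrsim T/(Kb)\ge\Lambda/b$. Otherwise, some shell meeting $[-1,0]$ has $2^k\asymp b$ and $w_k\gtrsim b$. Integrate its error term over $[z+1/z,z+2/z]$. For a universal $C_2$,
$$c_k\gtrsim\min\Big\{Tb,\ \inf_{n\ge1}\Big(nb+\frac{T}{Kb}e^{-C_2nb^2}\Big)\Big\}\gtrsim b+\frac{\log(T/K)}b=\frac\Lambda b.$$

**Part (b), upper bound.** Put $\bar z=\max(z,1)$ and $F(z)=\Lambda/\bar z+\phi(\bar z)\Lambda^2$. We first show $c(z)\lesssim F(z)$.

For $z>2\sqrt\Lambda$, use $c\le T\,\mathrm{EI}$. Otherwise take $u=z$, and test the shells with $4^k\ge1/T$ using $n_k=1+2\Lambda4^{-k}$. For $\theta\ge z$,
$$(\theta-z)e^{-n_k(\theta-z+2^k)^2}\le T^{-2}e^{-4^k},$$
so the error terms total $O(\Lambda/T)$. With $X=(z-\theta)^+$, the other terms are $O(\mathbb EX+\Lambda\,\mathbb E\min(TX,1/X))$. Here $\mathbb EX\lesssim\bar z\lesssim\Lambda/\bar z$. In the second expectation, $X\le1/\bar z$ contributes $O(\phi(\bar z)\Lambda)$, and $X>1/\bar z$ contributes $O(1/\bar z)$. This proves $c\lesssim F$.

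Next let $q\ge1/T$ and $v=\max(Q(q),1)\le\sqrt{2\Lambda}$. We claim $D(q)\lesssim F(v)$. If $v\le2$ or $z\ge v-2/v$, then $F(z)\lesssim F(v)$. For all other $z$, integration over $[\bar z,\bar z+1/v]$ gives
$$Td(z,q)\gtrsim T\phi(\bar z)/\Lambda.$$
For large $T$, this absorbs the term $\phi(\bar z)\Lambda^2$. If $\bar z<v/2$, it also absorbs $\Lambda/\bar z$, because $\phi(v/2)\gtrsim T^{-1/4}$. If $\bar z\ge v/2$, that term is at most $2\Lambda/v$. The claim follows.

For $q<1/T$, we have $\widetilde M(q)\ge0$, so $D(q)\le TM(q)\lesssim\sqrt\Lambda\le\Lambda/b$.

Finally, $Q(q)$ is distributed as the maximum of $K-1$ standard normals. Hence $\mathbb E[1/v]\lesssim1/b$ and $\mathbb E\phi(v)\lesssim\mathbb E\big[q\sqrt{\log(e/q)}\big]\lesssim b/K$. Substitution into (12) gives $\mathcal P(T)\lesssim K\Lambda/b+b\Lambda^2$. ∎
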